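# Sort, Then Bracket: A Short Proof of Quadratic Nest Recovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nested logit model arranges $N$ items at the leaves of a tree. Benson, Kumar, and Tomkins showed that this tree can be recovered in $O(N^2)$ time from an oracle that compares least common ancestors, and that every deterministic algorithm needs $\Omega(N^2)$ queries. Nodes with a single child are invisible to queries on items, so we assume that there are none. Degree and depth are otherwise arbitrary.

We give a simpler proof. One double loop, modeled on selection sort, lists the items so that every nest is consecutive. A second double loop puts brackets around the nests. Each loop is justified in a few lines, and there is no recursion, merging, or partially built tree. The algorithm makes at most $\tfrac32(N-1)(N-2)$ queries, against a deterministic lower bound of $\tfrac14N(N-1)$.

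We also prove the accompanying sampling result: if the model is $\epsilon$-well-separated for a fixed, known $\epsilon$, then $O(N^2\log N)$ choices from adaptively selected slates of two or three items recover the tree with high probability.

**Keywords:** discrete choice; nested logit; tree reconstruction; triplet queries

## 1. INTRODUCTION

This paper concerns the problem of *nest recovery*: given a collection of alternatives, find the hierarchy that describes which of them compete with one another.

As an example, suppose a café sells tea and espresso, and then adds filter coffee. If the new drink takes its customers only from espresso, then the two coffees belong to a *nest* that excludes tea. Each such experiment reveals the shape of the hierarchy on three items. There are cubically many triples, and we would like to learn the whole hierarchy from far fewer.

Benson et al. [2] abstract the experiment as a *tree oracle* and show that the complexity of recovery is quadratic. Their algorithm splits the items around two pivots, solves the parts recursively, and merges the resulting trees. An older approach, developed for causal and evolutionary trees [4, 9, 11], inserts the items one at a time into a growing tree. In both approaches, much of the proof goes into showing that pieces of the tree are attached in the right places.

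We avoid attaching anything. A tree written on one line is a list of items with brackets, so we find the list first and the brackets second. For the list, it suffices to follow each item by a nearest remaining item. For the brackets, it suffices to ask of each stretch of the list whether the smallest nest containing its two ends also contains an item just outside it. The ordering idea is familiar from cluster analysis (see Section 4). What we add is its use, together with this local test, as a complete proof of the recovery theorem.

The paper provides the following.

(i) A short, self-contained proof of quadratic-time recovery for all trees without single-child nodes. This is the main contribution, and all of it is in Sections 3.1 and 3.2.

(ii) The matching lower bound. Here we keep the construction of [2], which is already simple, and record explicit constants for deterministic and randomized algorithms.

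(iii) A full proof of the sampling guarantee stated in [2] for well-separated models.

## 2. PRELIMINARIES

### 2.1 Trees and nests

Let $T$ be a rooted tree whose leaves are the items $1,\dots,N$, where $N\ge3$. Children are unordered, and every internal node has at least two. The latter is only a normalization, since suppressing a node with one child changes no oracle answer on items.

A *nest* is the set of items below an internal node. We write $\operatorname{lca}(i,j)$ for the least common ancestor of $i$ and $j$. For distinct items $i$ and $j$, let $\operatorname{nest}(i,j)$ be the set of items below $\operatorname{lca}(i,j)$. Every nest that contains $i$ and $j$ contains $\operatorname{nest}(i,j)$.

As in [2], we write a leaf $i$ as $\{i\}$ and an internal node as the set of its children. The café is then $\{\{\text{tea}\},\{\{\text{espresso}\},\{\text{filter}\}\}\}$.

### 2.2 The choice process

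We use the choice model of [2], which is needed only in Sections 3.4 and 3.5. Every non-root node has a positive weight. Given a slate $C$ of items, the user walks down from the root. At each step she picks one of the children whose subtree meets $C$, with probability proportional to its weight. She chooses the leaf at which she arrives.

## 3. RECOVERING THE TREE

We first describe the oracle and state the theorem (Section 3.1). We then prove the upper bound (Section 3.2) and the lower bound (Section 3.3). Finally, we relate the oracle to choice probabilities (Section 3.4) and simulate it from samples (Section 3.5).

### 3.1 The oracle as a membership test

The query $\mathsf{Oracle}(i,j,k)$ returns `HIGHER`, `EQUAL`, or `LOWER` according as the depth of $\operatorname{lca}(i,k)$ is greater than, equal to, or less than the depth of $\operatorname{lca}(j,k)$. A query takes unit time, as does an operation on an index or counter.

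**THEOREM 3.1.** *Let $T$ be an unknown rooted tree on $N\ge3$ items with no single-child nodes.*

*(a) A deterministic algorithm recovers $T$ in $O(N^2)$ time and $O(N)$ words of memory. It makes at most $\tfrac32(N-1)(N-2)$ oracle queries, each on three distinct items.*

*(b) Every deterministic algorithm that recovers all such trees makes at least $N(N-1)/4$ queries in the worst case. Every randomized algorithm that recovers each such tree with probability at least $2/3$ makes at least $N(N-1)/12$ queries in the worst case.*

For distinct items $i,j,k$, the nodes $\operatorname{lca}(i,j)$ and $\operatorname{lca}(i,k)$ both lie on the path from $i$ to the root. Hence

$$k\notin\operatorname{nest}(i,j)\iff \operatorname{lca}(i,j)\text{ is strictly deeper than }\operatorname{lca}(i,k).\tag{1}$$

The right side says that $\mathsf{Oracle}(j,k,i)$ returns `HIGHER`. So one query decides whether $k\in\operatorname{nest}(i,j)$, and our algorithm uses the oracle in no other way.

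### 3.2 A two-pass algorithm

Algorithm 1 keeps the items in a list $x_1,\dots,x_N$. The symbols $x_0$ and $x_{N+1}$ are dummies that belong to no nest, and testing them costs no query.

---

**Algorithm 1** Sort, then bracket.

```
x[1..N] = (1, ..., N);  L[1..N] = 0;  R[1..N] = 0

for a = 1, ..., N-2 do                                   // sort
    for b = a+2, ..., N do
        if x[a+1] is not in nest(x[a], x[b]) then
            swap x[a+1] and x[b]

for a = 1, ..., N-1 do                                   // bracket
    for b = a+1, ..., N do
        if neither x[a-1] nor x[b+1] is in nest(x[a], x[b]) then
            add 1 to L[a] and to R[b]                    // accept (a, b)

for a = 1, ..., N do
    print L[a] opening braces, then {x[a]}, then R[a] closing braces
```

---

**PROPOSITION 3.2.** *After the sorting pass, every nest occupies consecutive positions.*

PROOF. By (1), round $a$ swaps exactly when $\operatorname{lca}(x_a,x_b)$ is deeper than $\operatorname{lca}(x_a,x_{a+1})$, so it is the usual scan for a maximum. Later rounds only permute positions beyond $a+1$. Thus, in the final list, $x_{a+1}$ has a deepest lca with $x_a$ among all items after $x_a$. In other words, $x_{a+1}\in\operatorname{nest}(x_a,x_b)$ for all $a<b$. A nest containing $x_a$ and $x_b$ therefore contains $x_{a+1}$ and, repeating the argument, all of $x_a,\dots,x_b$. □

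**PROPOSITION 3.3.** *The bracketing pass accepts $(a,b)$ if and only if $\{x_a,\dots,x_b\}$ is a nest.*

PROOF. By Proposition 3.2, $\operatorname{nest}(x_a,x_b)$ is a consecutive block containing $x_a,\dots,x_b$. If it omits $x_{a-1}$ and $x_{b+1}$, it equals $\{x_a,\dots,x_b\}$, which is therefore a nest. Conversely, if $\{x_a,\dots,x_b\}$ is a nest, then it contains $\operatorname{nest}(x_a,x_b)$, which therefore omits $x_{a-1}$ and $x_{b+1}$. □

The algorithm thus prints every item, with exactly one pair of braces around each nest. Apart from commas, this is the set representation of $T$.

**Complexity analysis.** The sorting pass makes $\binom{N-1}{2}$ queries. The bracketing pass makes at most $\binom{N-1}{2}$ queries about left neighbors, one for each pair with $a\ge2$, and at most as many about right neighbors. Each iteration of either inner loop takes constant time. The output has $O(N)$ symbols, because there are at most $N-1$ nests. The memory consists of three arrays of length $N$. This proves Theorem 3.1(a).

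**An example.** Suppose the nests are $\{3,5\}$, $\{1,3,5\}$, and $\{1,\dots,5\}$. The sorting pass produces $1,3,5,4,2$. The bracketing pass accepts the position pairs $(1,3)$, $(1,5)$, and $(2,3)$. The output is $\{\{\{1\},\{\{3\},\{5\}\}\},\{4\},\{2\}\}$.

### 3.3 A matching lower bound

Following [2], we hide one nest of size two in an otherwise flat tree.

PROOF OF THEOREM 3.1(b). Let $T_0$ be the star, in which every item is a child of the root. Let $T_{uv}$ be obtained from $T_0$ by giving items $u$ and $v$ a new common parent below the root. The nodes of $T_0$ keep their ancestor relations in $T_{uv}$, and the only pair of them whose lca changes is $\{u,v\}$.

Say that $\mathsf{Oracle}(i,j,k)$ *touches* the pairs $\{i,k\}$ and $\{j,k\}$. A query that does not touch $\{u,v\}$ has the same answer on both trees. This remains true if arguments are repeated or include the root. A correct deterministic algorithm, run on $T_0$, must therefore touch all $\binom N2$ pairs, and each query touches at most two.

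Now suppose a randomized algorithm makes at most $q$ queries. By averaging, its run on $T_0$ touches some fixed pair $\{u,v\}$ with probability at most $2q/\binom N2$. With the same random bits, its runs on $T_0$ and $T_{uv}$ agree unless that pair is touched. But it outputs $T_0$ with probability at least $2/3$ on the first tree and at most $1/3$ on the second. Hence $2q/\binom N2\ge1/3$. □

### 3.4 Reading the oracle from choices

For distinct items $i,j,k$, let $P_{ij}$ be the probability of choosing $i$ from the slate $\{i,j\}$. Let $P_{ijk}$ be the probability of choosing $i$ from $\{i,j,k\}$, conditioned on choosing $i$ or $j$.

**OBSERVATION 3.4.** *The difference $P_{ij}-P_{ijk}$ is positive, zero, or negative according as $\mathsf{Oracle}(i,j,k)$ returns* `HIGHER`, `EQUAL`, *or* `LOWER`.

PROOF. Let $p=P_{ij}\in(0,1)$, and consider the two children of $\operatorname{lca}(i,j)$ that lead to $i$ and to $j$. On either slate, the probabilities of entering these children are in the ratio $p:(1-p)$.

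The answer is `EQUAL` when $k$ lies below neither child. The walk from either child is then forced, so $P_{ijk}=p$. The answer is `HIGHER` when $k$ lies below the child leading to $i$. A walk entering that child then reaches $i$ with probability $P_{ik}<1$, so

$$P_{ijk}=\frac{pP_{ik}}{pP_{ik}+1-p}<p.$$

The case `LOWER` is symmetric. □

### 3.5 Well-separated models

As in [2], a model is *$\epsilon$-well-separated* if $|P_{ijk}-P_{ij}|\notin(0,\epsilon]$ for all distinct items $i,j,k$. One point needs care when we sample. The probability $P_{ijk}$ is conditional, and it is hard to estimate if $k$ is almost always chosen. Applying separation to a second ordering of the triple deals with this.

**PROPOSITION 3.5.** *Let $\epsilon,\delta\in(0,1)$ be given. Suppose the model of Section 2 is $\epsilon$-well-separated, and that we may draw independent choices from adaptively selected slates of two or three items. Then $O(\epsilon^{-4}N^2\log(N/\delta))$ choices suffice to recover $T$ with probability at least $1-\delta$.*

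PROOF. Algorithm 1 only needs to know whether a query $\mathsf{Oracle}(i,j,k)$ returns `HIGHER`. Let $Q_i,Q_j,Q_k$ be the choice probabilities on the slate $\{i,j,k\}$, and put

$$D=P_{ij}(1-Q_k)-Q_i=(1-Q_k)(P_{ij}-P_{ijk}).$$

If the answer is not `HIGHER`, then $D\le0$ by Observation 3.4. If it is `HIGHER`, then so is the answer to $\mathsf{Oracle}(k,j,i)$, since both say that $j\notin\operatorname{nest}(i,k)$. Observation 3.4 and separation then give

$$P_{ij}-P_{ijk}>\epsilon\qquad\text{and}\qquad Q_k\le P_{kji}<P_{kj}-\epsilon<1-\epsilon,$$

so $D>\epsilon^2$.

Draw $m=\lceil18\epsilon^{-4}\ln(9N^2/\delta)\rceil$ fresh choices from each of $\{i,j\}$ and $\{i,j,k\}$. Estimate $D$ by substituting empirical frequencies for $P_{ij}$, $Q_k$, and $Q_i$, and report `HIGHER` exactly when the estimate exceeds $\epsilon^2/2$. All three quantities lie in $[0,1]$. So if each frequency is within $\epsilon^2/6$ of its mean, the estimate is within $\epsilon^2/2$ of $D$ and the report is correct.

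Hoeffding's inequality [8] states that the average of $m$ independent, identically distributed Bernoulli variables differs from its mean by more than $t$ with probability at most $2e^{-2mt^2}$. Conditioned on all earlier samples, a report is therefore wrong with probability at most $6e^{-m\epsilon^4/18}\le2\delta/(3N^2)$. There are fewer than $3N^2/2$ reports, each using $2m$ choices, and a union bound finishes the proof. □

For fixed $\epsilon$ and inverse-polynomial $\delta$, this is the $O(N^2\log N)$ bound of [2].

## 4. OTHER RELATED WORK

Reconstruction from queries on three leaves predates its use in choice modeling, and we claim no new asymptotic bound. The earlier proofs that we know fall into two families.

**Insertion.** Pearl and Tarsi [11] and Kannan et al. [9] add one leaf at a time, and need only $O(N\log N)$ queries for binary trees. Brodal et al. [4] use separator trees to obtain time $O(Nd\log_dN)$ for degree $d$, with a matching lower bound. Their upper bound implies quadratic-time recovery for every degree. If only a quadratic bound is wanted, the search structures can be dropped. Even then, an insertion proof must maintain the tree induced on the items seen so far, keep representative leaves for its nodes, and justify a search for the insertion point. It must also distinguish attaching to an existing node from creating a new node on an edge or above the root.

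**Pivoting.** Benson et al. [2] partition around two pivots and recurse. Emamjomeh-Zadeh and Kempe [5] analyze a randomized version, and Afshar et al. [1] give a parallel version for binary trees. These proofs need a decomposition, a merge step, and an analysis of the recursion. For unrestricted degree, the merge is delicate. With four items and pivots $1$ and $2$, the trees $T_0$ and $T_{34}$ of Section 3.3 give the same partition and the same subproblem $\{3,4\}$. Telling them apart takes a further query, which the pseudocode in [2] leaves out.

Algorithm 1 has none of these components, and a node with many children requires no separate case. In exchange, it uses quadratically many queries on every tree, including low-degree trees for which the methods above use far fewer.

**Leaf orders.** The principle behind Proposition 3.2 is known. Gower and Ross [6] connect single-linkage clustering to minimum spanning trees. The VAT method of Bezdek and Hathaway [3] lists points in the order in which Prim's algorithm visits them, and Havens et al. [7] relate the blocks of this order to single-linkage clusters. Our sorting pass is the analogous nearest-neighbor order for a tree. Makarenkov and Leclerc [10], building on work of Yushmanov, also use a leaf order to reconstruct a tree. These works start from numerical distances. Proposition 3.3 lets us finish with membership tests alone.

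**Other experimental designs.** Yu et al. [12] identify a nest partition from exact choice probabilities on $O(\log N)$ large assortments, under identifiability and general-position assumptions. Such an observation carries much more information than an oracle answer, so their result is consistent with Theorem 3.1(b).

## 5. DISCUSSION AND CONCLUSIONS

Quadratic recovery of a nested logit tree rests on two facts. A list that always moves to a nearest remaining item finishes a nest before leaving it. In such a list, two membership tests decide whether a given stretch is a nest. The running time can then be read directly from the loops.

For deterministic algorithms, the bounds of Theorem 3.1 are within a factor of six of each other, and we have not tried to close this gap. Our guarantees also assume that the experimenter selects the queries or slates. They do not address sparse observational data, for which [2] uses a separate greedy procedure.
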